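# Generic well-posedness of the shooting algorithm for control-affine problems with a scalar state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems that are affine in a bounded scalar control, with fixed horizon and initial state, terminal equality constraints, and a scalar first order state constraint whose boundary control lies strictly between the bounds. The state dimension is arbitrary and no Legendre–Clebsch condition is assumed. Fix $2\le r<4$ and a bound on the terminal multiplier. We prove that, for a $C^r$-open and dense set of smooth time-dependent data, only finitely many normal extremals satisfy this bound. Each of them is a finite concatenation of bang, singular and constrained arcs, and the shooting algorithm converges to it locally quadratically. Density is achieved by perturbations that are affine in the state and the control. For such perturbations, the restriction $r<4$ is sharp.

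## 1. Introduction

This article concerns optimal control problems with dynamics

$$\dot x_t=f_0(t,x_t)+u_tf_1(t,x_t),\qquad -1\le u_t\le 1,$$

a cost that is also affine in $u$, terminal constraints $\Phi(x_T)=0$, and a scalar state constraint

$$g(t,x_t)\le 0 .$$

Shooting methods for such problems presuppose a good deal about the solution. The convergence analysis of Aronna, Bonnans and Goh [4] assumes finitely many bang, singular and constrained arcs, a control that jumps at the junctions, and a second order condition. We ask whether these properties, and the well-posedness of shooting, are typical.

We show that they are, provided the control that keeps $g=0$ lies strictly inside $[-1,1]$. For $2\le r<4$ there is a $C^r$-open and dense set of smooth data for which every normal extremal, with terminal multiplier below a prescribed bound, has finitely many arcs, nondegenerate junctions and an invertible shooting Jacobian (Theorem 4.1). If the final state is free, neither normality nor the bound is a restriction, and the generic problem has a unique solution (Corollary 4.2).

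There are reasons to expect the opposite. Optimal controls may switch infinitely often, as in Fuller's problem [12]. Kupka [15] and Zelikin and Borisov [21] showed that the existence of chattering extremals is stable under sufficiently smooth perturbations. The regularity of all time-optimal trajectories of a generic system is one of Agrachev's problems [1]. Finiteness is known in the plane (see Bressan and Piccoli [9]). In any dimension, Boarotto and Sigalotti [6] obtain smoothness off a countable set, and the generic properties of singular trajectories are described in [7, 11]. Our question is different, since the boundary conditions are part of the generic data, as they are when one solves a given problem.

Caponigro, Ghezzi, Piccoli and Trélat [10] suppress chattering by penalizing the total variation of the control, which changes the class of problems. Generic nondegeneracy is due to Spingarn and Rockafellar [19] in nonlinear programming, and is studied by Bressan, Mazzola and Nguyen [8] for costs uniformly convex in the control. The stability of a given nondegenerate bang–singular extremal is treated in [5, 18]. We know of no earlier generic well-posedness theorem for the present class.

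The proof has two stages. We first add to the cost a term $\int\chi_tu_t\,dt$, where $\chi$ is small in $C^r$ and has a large, piecewise constant fourth derivative. This forces finitely many arcs. A transversality argument then removes the remaining degeneracies. For $r\ge4$ our perturbations do not suffice, and we leave open whether arbitrary ones do.

Section 2 sets up the problem. Section 3 defines the shooting function and proves a stability result. The main theorem is stated in Section 4 and proved in Sections 5 and 6. Section 7 shows its sharpness on Fuller's problem.

**Notations.** Costates are row vectors, and the value of a function of time at $t$ is written $h_t$ or $h(t)$. For noninteger $r$, $C^r$ is the Hölder norm. Vector fields act on functions as derivations, and $e^{sX}$ is the flow of $X$. We write $A\lesssim A'$ for $A=O(A')$.

## 2. The problem

Fix $T>0$, $x^0\in\mathbb R^n$ and a closed ball $\mathcal B\subset\mathbb R^n$. The problem is

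$$
\begin{aligned}
&\min\ \int_0^T\big(L_0(t,x_t)+u_tL_1(t,x_t)\big)dt+\phi(x_T),\\
&\dot x_t=f_0(t,x_t)+u_tf_1(t,x_t),\quad x_0=x^0,\quad |u_t|\le1,\\
&g(t,x_t)\le0,\quad \Phi(x_T)=0\in\mathbb R^{n_\Phi}.
\end{aligned}\tag{P}
$$

We allow $n_\Phi=0$, and $g\equiv-1$ gives a problem without state constraint. Put $g_0=\partial_tg+g_xf_0$ and $g_1=g_xf_1$. The *data* $d=(f_0,f_1,L_0,L_1,g,\phi,\Phi)$ are defined for $(t,x)\in[0,T]\times\mathcal B$, are at least $C^3$, and satisfy:

- **(H1)** All solutions of the state equation stay in the interior of $\mathcal B$.
- **(H2)** $g(0,x^0)<0$, and $|g_0|<|g_1|$ on $\{g=0\}$.

Both conditions are open in $C^1$. By (H2), the *boundary control* $\Gamma=-g_0/g_1$ is defined near $\{g=0\}$ and satisfies $|\Gamma|<1$ there. We denote by $\mathcal D$ the set of $C^\infty$ data.

### 2.1. Extremals

Let $w=(x,p)$, $H_i=pf_i+L_i$ and $\vec H=(H_p,-H_x)$. On the space of $(t,w)$ consider the vector fields

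$$X_0=\partial_t+\vec H_0,\qquad X_1=\vec H_1,\qquad G=\vec g,$$

and the functions

$$\sigma=H_1,\qquad\kappa=X_0\sigma,\qquad a=X_0\kappa,\qquad b=X_1\kappa,\qquad a_v=a+vb .$$

We write $a_\pm$ for $a_{\pm1}$. The function $\kappa$ involves first derivatives of the data, and $a,b$ involve second derivatives. Since $[X_0,X_1]=\pm\vec\kappa$ annihilates $\kappa$,

$$X_0b=X_1a.\tag{2.1}$$

An *extremal* consists of a feasible pair $(u,x)$, a vector $\Psi$, a measure $\mu\ge0$ supported in the contact set $C=\{t:g(t,x_t)=0\}$, and a costate $p$ of bounded variation, such that

$$
\begin{gathered}
-dp=(H_0+uH_1)_x\,dt+g_x\,d\mu\ \text{ on }[0,T),\qquad \sigma u=-|\sigma|\ \text{ a.e.},\\
p_T=\phi'(x_T)+\Psi\Phi'(x_T)+\mu_T\,g_x(T,x_T).
\end{gathered}\tag{2.2}
$$

Here $p_T$ is the left limit at $T$ and $\mu_T=\mu(\{T\})$. Thus extremals are normal unless we say otherwise. An *abnormal extremal* is an extremal of the problem with zero cost for which $(\Psi,\mu)\ne0$. By the maximum principle [20, Ch. 9], every solution of (P) belongs to a normal or an abnormal extremal.

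**Lemma 2.1.** *Along an extremal, $\sigma=0$ and $g_1\kappa\ge0$ on $C\cap(0,T)$. On $[0,T)$ we have $d\mu=\nu\,dt$ with $\nu=\mathbf 1_C\,\kappa/g_1$. If $T\in C$, then $g_1\sigma\le0$ at $T$. Consequently, for every $C^1$ function $F(t,w)$,*

$$\dot F=(X_0+uX_1+\nu G)F,\qquad\text{and}\qquad\dot\sigma=(1-\mathbf 1_C)\,\kappa.\tag{2.3}$$

*Proof.* Let $t\in C$. Changing $u$ into $-u$, we may assume $g_1>0$ near $t$. If $\sigma(t-)>0$, then $u=-1$ and $\dot g<0$ just before $t$, which is infeasible. So $\sigma(t-)\le0$, and likewise $\sigma(t+)\ge0$ if $t<T$. The jump of $\sigma$ is $-g_1\mu(\{t\})\le0$. Hence, for $t<T$, there is no atom and $\sigma_t=0$.

The derivative of a continuous function of bounded variation vanishes, as a measure, on each level set [2, Prop. 3.92]. Applied to $d\sigma=\kappa\,dt-g_1d\mu$, this gives the formula for $\nu$. Finally, if $\kappa_t<0$, then $\sigma<0$ and $u=1$ just after $t$, which is infeasible. ∎

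We say that extremals *converge* if $w$ converges uniformly, $(u,\nu)$ converges weakly-$*$ in $L^\infty$, and $(\Psi,\mu_T)$ converges.

**Lemma 2.2.** *Along extremals with $|\Psi|\le R$, the quantities $w,\dot w,\nu,\mu_T$ are bounded in terms of $R$, the $C^1$ norm of the data and $\min_{\{g=0\}}|g_1|$. If $d^j\to d$ in $C^2$, such extremals of $d^j$ have a subsequence converging to an extremal of $d$. Abnormal extremals have $\Psi\neq0$.*

*Proof.* If $T\in C$, the inequality $g_1\sigma\le0$ gives $\mu_T|g_1|\le|(\phi'+\Psi\Phi')f_1+L_1|$. Since $\kappa$ is affine in $p$, the costate solves a linear equation with bounded coefficients. This gives the bounds. It also gives $p=0$ and $\mu=0$ when the cost and $\Psi$ vanish. The state equation, (2.2) and $\int g\,d\mu=0$ are affine in $(u,\nu)$, so they pass to the limit. ∎

### 2.2. Bang, constrained and singular arcs

An *arc* of an extremal is a maximal open interval on which one of the following holds:

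- $B$ (bang): $\sigma\ne0$.
- $S$ (singular): $\sigma=0$, $g<0$ and $a_+a_-<0$. Then $u=-a/b\in(-1,1)$.
- $C$ (constrained): $g=0$ and $\kappa\ne0$. Then $u=\Gamma$ and $\nu>0$.

An extremal *has finitely many arcs* if finitely many arcs cover $[0,T]$ up to a finite set. Their endpoints in $(0,T)$ are the *junctions*.

**Lemma 2.3.** *Let $I\subset(0,T)$ be an open interval.*

*(i) If $\kappa\ne0$ on $I$, then $\sigma$ is monotone on $I$. Its zero set in $I$ is empty, a point, or an interval contained in $C$.*

*(ii) If $a_+<0<a_-$ on $I$, the zero set of $\sigma$ in $I$ is connected. If moreover $\sigma=0$ and $g_1a_\Gamma\ne0$ on $I$, then $g$ is monotone on $I$ and $\kappa\neq0$ in the interior of $C\cap I$.*

*Proof.* Item (i) follows from (2.3). In (ii), $\sigma\ddot\sigma>0$ wherever $\sigma\ne0$, so no component of $\{\sigma\ne0\}$ has both ends in $I$. If $\sigma=0$ on $I$, then off $C$

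$$\dot g=g_1(u-\Gamma)=-g_1a_\Gamma/b,\tag{2.4}$$

while $\dot g=0$ a.e. on $C$. A zero of $\kappa$ interior to $C$ would be an extremum of $\kappa$ with $\dot\kappa=a_\Gamma\ne0$. ∎

## 3. Shooting formulation

### 3.1. The shooting function

A junction is *nondegenerate* if it appears in the following table and satisfies the inequalities shown.

| Junction | Nondegeneracy | Shooting equations |
|---|---|---|
| $BB$ | $\kappa\ne0,\ g<0$ | $\sigma=0$ |
| $BS$ | $a_+a_-<0,\ g<0$ | $\sigma=\kappa=0$ |
| $SB$ | $a_+a_-<0,\ g<0$ | none |
| $BC$ | $\kappa\ne0$ | $\sigma=g=0$ |
| $CB$ | $\kappa\ne0$ | none |
| $SC$ | $a_+a_-<0,\ a_\Gamma\ne0$ | $g=0$ |
| $CS$ | $a_+a_-<0,\ a_\Gamma\ne0$ | $\kappa=0$ |

The control jumps at each of these junctions. The *endpoints are nondegenerate* if

- $\sigma_0\ne0$;
- either $\sigma_T\ne0$, or the last arc is constrained and $\kappa_T\ne0$;
- $\mu_T>0$ whenever $T\in C$.

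Consider an extremal with $N$ arcs and nondegenerate junctions and endpoints. We use a square version of the shooting functions in [16, 5, 4]. The unknowns are $p_0$, the junction times $\tau_1,\dots,\tau_{N-1}$, the vector $\Psi$, and $\mu_T$ if $T\in C$. Starting from $(0,x^0,p_0)$, integrate on $B$, $S$ and $C$ arcs, respectively, the fields

$$X_0\pm X_1,\qquad X_0-\frac abX_1,\qquad X_0+\Gamma X_1+\frac{\kappa}{g_1}G.\tag{3.1}$$

The *shooting function* $\mathcal S$ collects the equations of the table, $\Phi(x_T)=0$ and the terminal condition in (2.2). If $T\in C$ and the last arc is bang, it also includes $g(T,x_T)=0$.

A maximal block of $j$ consecutive non-bang arcs contributes $j+1$ equations. It has $j+1$ junction times, or $j$ junction times and $\mu_T$. Hence the system is square. The second field in (3.1) preserves $\kappa$ and gives $\dot\sigma=\kappa$, and the third preserves $\sigma$ and $g$. So the equations that define an arc propagate from its entry point.

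**Definition 3.1.** An extremal is *regular* if it has finitely many arcs, its junctions and endpoints are nondegenerate, and $D\mathcal S$ is invertible at the corresponding zero.

For smooth data, $\mathcal S$ is smooth. The *shooting algorithm*, that is, Newton's method for $\mathcal S=0$, then converges locally quadratically to any regular extremal.

A regular extremal satisfies the strengthened generalized Legendre–Clebsch condition (compare the junction theory in [17]):

$$b<0,\quad\text{and hence }a_+<0<a_-,\quad\text{on the closure of each }S\text{ arc}.\tag{3.2}$$

It suffices to check this at the entry point. After a bang arc with control $u$, the sign of $\sigma$ is that of $a_u$, so $ua_u<0$. After a $C$ arc, $g_1\kappa$ decreases to $0$, so $g_1a_\Gamma<0$, and feasibility in (2.4) forces $b<0$.

### 3.2. Stability under $C^2$ perturbations

**Proposition 3.2.** *Let $\mathcal E$ be a regular extremal of $d$, and let $d^j\to d$ in $C^2$. For large $j$, $d^j$ has a regular extremal $\mathcal E^j\to\mathcal E$ with the same sequence of arcs. Any sequence of extremals of $d^j$ that converges to $\mathcal E$ eventually coincides with $\mathcal E^j$.*

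*Proof.* We first show that $\mathcal S^j\to\mathcal S$ in $C^1$ near the zero. Only the singular flow needs an argument, because its field converges merely uniformly. The limit field is $C^1$, so the flows and their time derivatives converge uniformly.

For the derivative in $w$ we use Goh's transformation [13]. A variation $Z$ along a singular solution satisfies $\dot Z=AZ+\dot yX_1$, where $A=D_w\vec H_0+uD_w\vec H_1$ and $y$ is the primitive of the control variation. Then $\tilde Z=Z-yX_1$ satisfies

$$\dot{\tilde Z}=A\tilde Z+y\Big(AX_1-\frac{d}{dt}X_1\Big),\qquad D_w\kappa\,\tilde Z+by=\text{const},$$

the second relation because $\kappa$ is a first integral. Eliminating $y$ leaves a linear equation whose coefficients contain at most second derivatives of the data. Hence the derivatives of the flows converge.

It follows that $\mathcal S^j$ has exactly one zero in a fixed neighbourhood of the zero of $\mathcal S$, with invertible Jacobian. This zero defines an extremal. Indeed, the required sign conditions on $\sigma$, $g$, $\nu$ and $1-|u|$ are strict along $\mathcal E$, except at ends of arcs where the shooting equations make the function vanish. At such an end the sign is determined by a nonzero value of $\dot\sigma$, $\ddot\sigma$, $\dot g$ or $\dot\kappa$, and these derivatives converge uniformly.

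Now take any extremals of $d^j$ converging to $\mathcal E$. On compact subintervals of $B$ arcs, $\sigma^j\ne0$. On compact subintervals of $S$ or $C$ arcs, the zero set of $\sigma^j$ is connected, by Lemma 2.3 and (3.2). This set eventually contains any smaller interval. Otherwise $u^j$ would equal $1$ or $-1$ on an interval of fixed length, contrary to weak convergence. So the types agree away from the junctions and from $T$.

Near each junction, Lemma 2.3 allows exactly one transition. Near $T$ the only issue is a final $C$ arc. A bang arc following it would give $g^j(T,x_T^j)<0$ by (H2), whereas $\mu^j_T>0$. Thus these extremals give zeros of $\mathcal S^j$ in the neighbourhood above, and they equal $\mathcal E^j$. ∎

## 4. Generic convergence of the shooting algorithm

Let $\Theta$ be the Fréchet space of $\theta=(e,\ell,\chi,\gamma,\xi,\zeta)$, where $e,\ell,\chi,\gamma$ are smooth functions of $t$ alone and $\xi,\zeta$ are constant vectors. Define

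$$d_\theta=\big(f_0+e,\ f_1,\ L_0+\ell x,\ L_1+\chi,\ g+\gamma,\ \phi+\xi x,\ \Phi+\zeta\big).$$

For $R>0$, let $\mathcal G_R$ be the set of $d\in\mathcal D$ all of whose extremals with $|\Psi|\le R$ are regular.

**Theorem 4.1.** *Let $R>0$ and $2\le r<4$.*

*(i) The set $\mathcal G_R$ is $C^2$-open in $\mathcal D$. Each $d\in\mathcal G_R$ has finitely many extremals with $|\Psi|\le R$.*

*(ii) For every $d\in\mathcal D$ there are $\theta\in\Theta$, arbitrarily small in $C^r$, with $d_\theta\in\mathcal G_R$. In particular, $\mathcal G_R$ is open and dense in $\mathcal D$ for the $C^r$ topology.*

*(iii) There is $d\in\mathcal D$, with $n=2$ and $n_\Phi=0$, such that $d_\theta\notin\mathcal G_R$ for all $\theta\in\Theta$ sufficiently small in $C^4$.*

Let $\mathcal D_0\subset\mathcal D$ be the set of data without abnormal extremals. By Lemma 2.2, $\mathcal D_0=\mathcal D$ when the final state is free.

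**Corollary 4.2.** *The set $\mathcal D_0$ contains a $C^2$-open set, $C^r$-dense in $\mathcal D_0$ for every $r<4$, on which the following holds. There are finitely many extremals, all regular. If (P) is feasible, it has a unique solution, and the shooting algorithm converges to it locally quadratically.*

Item (i) follows from Lemma 2.2 and Proposition 3.2. For the finiteness, take $d^j=d$: the extremals with $|\Psi|\le R$ form a compact set of isolated points. Item (ii) and the corollary are proved in Section 6, and item (iii) in Section 7.

**Remark 4.3.** The theorem does not extend, with this list of junctions, to all first order constraints. Take $\dot x=u$, $x^0=0$, $T=2$, the cost $-\int x\,dt-x_T$ and $g=x-(t-1)^2-\frac12$. The solution is the largest feasible trajectory. It leaves the boundary tangentially when $\Gamma$ crosses $1$, with a continuous control. Both facts persist under $C^2$-small perturbations.

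## 5. Finiteness of the number of arcs

Fix $d\in\mathcal D$ and $R$. Let $\Theta_0$ be an open neighbourhood of $0$ in $\Theta$, bounded in $C^6$, on which (H1) and (H2) hold uniformly. Let $\psi$ be a $2$-periodic $C^3$ function with $\psi^{(4)}=1$ on $(0,1)$ and $\psi^{(4)}=-1$ on $(1,2)$. Put

$$\chi^h_t=Kh^4\psi(t/h).$$

For fixed $K$ and $r<4$, we have $\|\chi^h\|_{C^r}=O(h^{4-r})$. We always take $h$ so small that $\|\chi^h\|_{C^3}\le1$, and we call the multiples of $h$ *knots*.

Let $d_{h,\theta}$ be $d_\theta$ with $\chi^h$ added to $L_1$. This leaves $X_0,X_1,G,b,\Gamma$ unchanged, and adds $\chi^h,\dot\chi^h,\ddot\chi^h$ to $\sigma,\kappa,a$.

**Proposition 5.1.** *If $K$ is large enough, depending only on $d$, $R$ and $\Theta_0$, then for all $\theta\in\Theta_0$ every extremal of $d_{h,\theta}$ with $|\Psi|\le R$ has finitely many arcs.*

The proof occupies this section. By compactness, it suffices to show that every time has, on each side within $[0,T]$, an adjacent open interval contained in an arc. The local relations of Section 2 are invariant under time reversal and under $u\mapsto-u$. So we call the time $0$, work on a small interval $(0,\bar t)$, and assume $g_1>0$ if $g=0$ at time $0$. On this interval we write $K$ for the constant value $\pm K$ of $(\chi^h)^{(4)}$.

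By Lemma 2.2 the extremals lie in a compact set independent of $K,h,\theta$. We write $\mathcal O$ for bounds whose constants depend only on $d,R,\Theta_0$. The constants in $O$, $o$ and $\lesssim$, and the number $\bar t$, may depend on everything. We write $A\approx A'$ if $A/A'$ can be made as close to $1$ as we wish by taking first $|K|$ large, in terms of $d,R,\Theta_0$, and then $\bar t$ small.

If $\sigma$ or $\kappa$ has no zero on some $(0,\bar t)$, we are done, by Lemma 2.3(i) in the second case. So assume that zeros of both accumulate at $0$, and take $\bar t$ to be a zero of $\sigma$. We call the components of $\{\sigma\ne0\}$ in $(0,\bar t)$ *bumps*. Either $\sigma\equiv0$ near $0$, or bumps accumulate at $0$.

### 5.1. Reduction to the plane

Let $y(t)=\int_0^tu$ and $F(t,w,s)=\kappa(e^{sX_1}(t,w))$. For $|Y|\le2t$ define

$$k(t,Y)=F\big(t,w_t,Y-y(t)\big),\qquad\text{so that}\quad\kappa_t=k(t,y(t)).$$

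Since $X_1F=\partial_sF$, the control cancels from $\partial_tk=X_0F+\nu GF$.

Denote by $a^*,b^*,\Gamma^*$ the values at time $0$. Denote by $q_0,q_1,q_2$ the values at time $0$ of $X_0a$, $X_1a=X_0b$ and $X_1b$. Since $\nu=\mathcal O(t)$, Taylor expansion and (2.3) give

$$
\begin{aligned}
\partial_Yk&=b^*+q_1t+q_2Y+\mathcal O(t^2),\\
\partial_tk&=a^*+q_0t+q_1Y+\tfrac12Kt^2+\mathcal O(t^2+|\nu|),\\
\partial_Y^2k&=q_2+\mathcal O(t),\qquad\partial_t\partial_Yk=q_1+\mathcal O(t),\\
\partial_t^2k&=q_0+Kt+\mathcal O(t)\quad\text{on bumps}.
\end{aligned}\tag{5.1}
$$

For the last line, note that $\partial_t^2k=X_0^2F+u(X_1X_0-X_0X_1)F$, and that the second term vanishes at $s=0$ by (2.1).

In particular $k=a^*t+b^*Y+O(t^2)$. Since $|y|\le t$ and zeros of $\kappa$ accumulate at $0$, either $a^*=b^*=0$, or $b^*\ne0$ and $m=-a^*/b^*\in[-1,1]$.

We claim that $\nu=\mathcal O(t^2)$ unless $b^*\neq0$ and $|m|<1$. If $a^*=b^*=0$, this holds because $\kappa=\mathcal O(t^2)$. If $b^*\ne0$ and $|m|=1$, we show that contact times do not accumulate at $0$.

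Suppose they do. Feasibility gives $y\le\Gamma^*t+O(t^2)$, so $m=-1$ and $\kappa=b^*(y+t)+O(t^2)$. At contact times $y=\Gamma^*t+O(t^2)$ and $\kappa\ge0$. Hence $b^*>0$, and $\kappa\gtrsim t$ at those times. Choose a zero $t_1$ of $\kappa$ and a contact time $t_2>t_1$ with neither zeros of $\kappa$ nor contacts between them. As $\kappa$ is Lipschitz, $-\sigma(t_1)=\int_{t_1}^{t_2}\kappa\gtrsim t_2^2$. But $\kappa\ge-O(t^2)$ gives $-\sigma(t_1)\le O(t_1^3)$. This is a contradiction for small $t_2$.

### 5.2. The zero curves

Put $q(v)=q_0+2q_1v+q_2v^2$. Suppose that $a^*=b^*=0$. Then $k=\frac12t^2q(Y/t)+\frac16Kt^3+\mathcal O(t^3)$. For large $|K|$ the polynomial $q$ is not identically zero, since otherwise $\kappa$ would have no zeros. So the zeros of $k$ with $|Y|\le t$ lie in narrow sectors around the lines $Y=mt$, where $m\in[-1,1]$ is a root of $q$.

Given such a root, or given $m=-a^*/b^*$ when $b^*\ne0$, put $\eta=Y-mt$ and $\bar q=q_1+q_2m$. Whenever $\nu=\mathcal O(t^2)$,

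$$k=b^*\eta+\tfrac12q(m)t^2+\bar qt\eta+\tfrac12q_2\eta^2+\tfrac16Kt^3+\mathcal O(t^3).$$

In each sector $k$ is strictly monotone, strictly convex or strictly concave in $\eta$. The zeros therefore lie on at most two *zero curves* $y_i(t)=mt+\eta(t)$, of the following types.

| Type | Condition | $\eta\approx$ | $\lambda$ | $\partial_Yk\approx$ | $\beta$ |
|---|---|---|---|---|---|
| I | $b^*\ne0$, $q(m)\ne0$ | $-q(m)t^2/(2b^*)$ | $2$ | $b^*$ | $0$ |
| I | $b^*\ne0$, $q(m)=0$ | $-Kt^3/(6b^*)$ | $3$ | $b^*$ | $0$ |
| II | $b^*=0$, $m$ simple root | $-Kt^2/(6\bar q)$ | $2$ | $\bar qt$ | $1$ |
| III | $b^*=0$, $m$ double root | $\pm\sqrt{-Kt^3/(3q_2)}$ | $3/2$ | $q_2\eta$ | $3/2$ |

Thus $\lambda$ and $\beta$ are the orders in $t$ of $\eta$ and of $\partial_Yk$ along the curve. Differentiating $k(t,y_i(t))=0$ and using (5.1), we get

$$t\dot\eta\approx\lambda\eta\ \text{ a.e.},\qquad t\ddot\eta\approx(\lambda-1)\dot\eta\ \text{ on bumps}.\tag{5.2}$$

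For type I with $|m|<1$, we assert neither the formula for $\eta$ nor (5.2). There we use only $\dot\eta=O(t)$, and $\ddot\eta=O(1)$ on bumps.

Reducing $\bar t$, we discard any curve that $y$ does not meet arbitrarily near $0$. The remaining curves satisfy

$$|\dot y_i|<1 .\tag{5.3}$$

Indeed, if $|m|=1$, then $|y|\le t$ forces $m\eta<0$, and hence $m\dot\eta<0$.

Following the terminology of [14], call a zero curve *elliptic* if $\partial_Yk>0$ on it, and *hyperbolic* otherwise. There is at most one of each kind, denoted $y_e$ and $y_h$.

By (5.3), a bump crosses each curve at most once, and at a crossing $\ddot\sigma=(u-\dot y_i)\partial_Yk$. So $|\sigma|$ has a strict local maximum at an elliptic crossing and a strict local minimum at a hyperbolic one. An interior minimum would require two maxima. Hence:

$$\text{inside a bump, }\kappa\text{ vanishes exactly once, on }y_e,\text{ and has the sign of }y-y_e.\tag{5.4}$$

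### 5.3. An energy

Suppose that bumps accumulate at $0$, so that $y_e$ exists. Set $z=y-y_e$, $\bar b(t)=\partial_Yk(t,y_e(t))$, and

$$V(t,z)=\int_0^zk(t,y_e(t)+s)\,ds,\qquad W=|\sigma|+\sigma\dot y_e,\qquad E=V+W.$$

The function $E$ is locally Lipschitz on $(0,\bar t)$, because $\dot y_e$ is locally Lipschitz up to a multiple of $\nu$, and $\sigma\nu=0$. On a bump, $W=-\sigma(u-\dot y_e)>0$. The terms $\kappa(u-\dot y_e)$ in the derivatives of $V$ and $W$ cancel, so

$$\dot E=\partial_tV+\sigma\ddot y_e.\tag{5.5}$$

Let $m,\lambda,\beta$ refer to $y_e$, and put $\omega=-q_2z/(2\bar b)$. By (5.1), $\partial_tV=\frac12z^2(\bar q+q_2\dot\eta+O(t))$. Since $t^2=o(\bar b)$, we obtain

$$
\begin{aligned}
k(t,y_e+z)&=\bar bz\,\big(1-\omega+o(1)\big),\\
V&=\tfrac12\bar bz^2\big(1-\tfrac23\omega+o(1)\big),\\
t\,\partial_tV&=\tfrac12\bar bz^2\,\tilde\beta .
\end{aligned}\tag{5.6}
$$

Here $\tilde\beta=O(t)$ for type I, $\tilde\beta=1+o(1)$ for type II, and $\tilde\beta\approx\frac32$ for type III. By (5.4), $\omega\le1+o(1)$ on bumps, so $V\gtrsim\bar bz^2$ there. Moreover, on bumps,

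$$\frac{t|\sigma\ddot y_e|}{W}\approx\lambda-1\ \text{ if }u=m,\qquad\frac{t|\sigma\ddot y_e|}{W}=o(1)\ \text{ if }u\ne m.\tag{5.7}$$

For type I with $|m|<1$, (5.5) gives $|\dot E|\lesssim E$ on bumps. This bound then holds a.e. off $C$, since $z=0$ and $E=0$ a.e. on $\{\sigma=0\}\setminus C$.

### 5.4. The boundary curve

If $g<0$ at time $0$, this step is void. Otherwise define $y_c(t)$ by $g\big(e^{(y_c-y)X_1}(t,w_t)\big)=0$. Then $y\le y_c$, with equality exactly on $C$. The difference $y_c-y$ is comparable to $|g|$, and

$$\dot y_c=\Gamma+\mathcal O(|g|)=\Gamma^*+\mathcal O(t).$$

We claim that, for each remaining zero curve, $\delta=y_c-y_i$ satisfies

$$\delta\approx ct^{\lambda'},\qquad t\dot\delta\approx\lambda'\delta,\qquad\text{for some }c>0,\ \lambda'\ge1.\tag{5.8}$$

It suffices to prove this with $c\ne0$, since $y$ meets $y_i$. If $m\ne\Gamma^*$, it holds with $\lambda'=1$ and relative errors $o(1)$. If $m=\Gamma^*$ and the type is II or III, then $\dot\eta$ dominates $\dot y_c-\Gamma^*$, because $\bar q=\mathcal O(1)$. So it holds with $\lambda'=\lambda$.

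There remains type I with $m=\Gamma^*$. Let $D(t)=\max_{[0,t]}|\delta|$. Then $|y-y_i|\lesssim D$. If $\sigma\equiv0$, this is because $y\in\{y_i,y_c\}$. If bumps accumulate, it is because $z(t)^2\lesssim E(t)\lesssim E(s)\lesssim\delta(s)^2$, where $s$ is the last contact time in $[0,t]$. Hence $|g|+|\nu|\lesssim D$ and

$$\dot\delta=a_\Gamma/b+O(D).$$

Next, $\dot a_\Gamma=(X_0+\Gamma X_1)a_\Gamma+(\dot g/g_1)X_1a_\Gamma+\nu Ga_\Gamma$. Integrating, with an integration by parts in the middle term, gives

$$a_\Gamma=c_1t+\tfrac12Kt^2+\mathcal O(t^2)+O(D)$$

for some constant $c_1$. By Gronwall's lemma, $D=O(t^2)$ if $c_1\ne0$ and $D=O(t^3)$ if $c_1=0$. The terms $O(D)$ are therefore negligible, and (5.8) holds with $\lambda'=2$ or $3$.

This settles the case $\sigma\equiv0$. At each time, $y$ lies on one of the curves $y_e,y_h,y_c$. These are disjoint, so $y$ follows one of them on all of $(0,\bar t)$. If it is $y_c$, we are on a $C$ arc. Otherwise we are on an $S$ arc, by (5.3).

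### 5.5. Bumps do not accumulate

Suppose they do. Call $y_h$ and $y_c$ the *outer curves*. Put $E_h=V(t,y_h-y_e)$ and $E_c=V(t,\delta)$, where $\delta=y_c-y_e$. By (5.6), with $\omega$ evaluated on $y_c$ in the second formula,

$$\frac{t\dot E_h}{E_h}=\big(3+o(1)\big)\tilde\beta,\qquad
\frac{t\dot E_c}{E_c}=\frac{\tilde\beta+2(t\dot\delta/\delta)(1-\omega+o(1))}{1-\frac23\omega+o(1)}.\tag{5.9}$$

At contact times $\kappa\ge0$, so $\omega\le1+o(1)$. Almost everywhere on $\{\sigma=0\}$, the energy equals $0$, $E_h$ or $E_c$. Together with (5.5)–(5.7), this gives $|\dot E|\lesssim E/t$ a.e. Hence $E>0$ on $(0,\bar t)$, and $z$ and $\sigma$ have no common zero there.

By (5.4), the bumps are therefore locally finite in $(0,\bar t)$, and their controls alternate. Two consecutive bumps are either adjacent or separated by an interval on which $y$ follows one outer curve.

*Case $|m|=1$.* Put $\vartheta=\beta+2\lambda$. At the end $s$ of a bump with $u=m$ we have $|z|\le|\eta|$, so $E(s)\lesssim s^\vartheta$.

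On bumps, (5.5)–(5.7) bound $t\dot E/E$, up to a small error, by $\lambda-1$ for type I, by $3$ for type II, and by $9/4$ for type III. For type III we use $mz\le|\eta|$, which bounds $\omega$ by about $\frac12$. In each case $t\dot E/E\le\vartheta-1$.

On an outer curve $|z|\gtrsim t$, since for type III the second branch lies outside $|Y|\le t$. There $E\gtrsim t^{\beta+2}$, which is much larger than $t^\vartheta$. So no outer curve is reached after $s$, and $E(t)\lesssim s^\vartheta(t/s)^{\vartheta-1}$ on $(s,\bar t)$. Letting $s\to0$ gives $E=0$, a contradiction.

*Case $|m|<1$.* Put $\vartheta=2,\ 3,\ 9/2$ for types I, II, III. We claim that, for some $c>0$:

- (a) $E\lesssim t^\vartheta$ at the ends of bumps.
- (b) $E/t^{\vartheta-2c}$ is no larger at the end of a bump than at its beginning.
- (c) For each outer curve reached arbitrarily near $0$, the corresponding function $E_h/t^{\vartheta-c}$ or $E_c/t^{\vartheta-c}$ is increasing.

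*Type I.* Here $V\lesssim t^2$, $t\dot E/E=o(1)$ on bumps, and $t\dot E_c/E_c\approx2\lambda'\geq 2$. There is no hyperbolic curve. Take $c=\frac12$.

*Type II.* Item (a) is clear. The ratios in (5.9) are $3+o(1)$, except that the second is about $5$ when $\lambda'=2$. So (c) holds for any $c>0$.

We next check that bumps have bounded length in the variable $\log t$. Let $t_1$ be the crossing time of a bump. Before $t_1$, the bound holds because $y/t-u$ is proportional to $1/t$, is bounded, and stays away from $0$ at $t_1$. After $t_1$, the quantity $|\sigma|$ decreases at the rate $|\kappa|$ from a value $O(t_1^3)$. As $t_1\to0$, the function $s\mapsto\kappa(t_1s)/t_1^2$ on the bump approaches a fixed nonzero polynomial, uniformly for bounded $s$. So the bump ends at a bounded value of $s$.

Now $\omega$ vanishes at $t_1$ and is Lipschitz in $\log t$. Hence $\omega\le\frac12$ on a fixed fraction of each bump, measured in $\log t$. There $t\dot E/E\le\frac32+o(1)$, and elsewhere $t\dot E/E\le3+o(1)$. This proves (b) for small $c$.

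*Type III.* A bump that ends with $\omega>0$ ends with $|z|\lesssim t^{3/2}$, and the next bump starts with the same bound. That bump crosses $y_e$ within a time $O(t^{3/2})$, with $|\sigma|\lesssim t^{9/2}$. Afterwards $|\kappa|\gtrsim z^2$, so it ends within a further time $O(t^{3/2})$. Thus $|z|\lesssim t^{3/2}$ throughout, which gives (a).

In particular $y_c$ can be reached only if $m=\Gamma^*$, and then $\lambda'=\frac32$. Both ratios in (5.9) are then about $\frac92$.

All bumps have length $o(t)$. So on each of them $\omega$ is $1+o(1)$ times an affine function that vanishes inside the bump, and the mean of its positive part $\omega_+$ is at most $\frac12+o(1)$. Since $(1-\frac23\omega)^{-1}\le1+2\omega_+$ for $\omega\le1$, the mean of $t\dot E/E$ is at most about $3$. Thus (b) and (c) hold with $c=\frac12$. The claim is proved.

By (a) and (b), an interval $(0,s)$ cannot consist of adjacent bumps only. By (b) and (c), a chain of adjacent bumps cannot begin and end on the same outer curve. So there are chains from $y_h$ to $y_c$ and from $y_c$ to $y_h$ arbitrarily near $0$.

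For type I this is impossible, as there is no $y_h$. For type III, reaching $y_c$ requires $m=\Gamma^*$, and then only one of the two branches is feasible. For type II, $E_h/t^3$ and $E_c/t^3$ have limits $e_h>0$ and $e_c\ge0$. Each of these chains meets both $y_h$ and $y_e$, so its length in $\log t$ is bounded below. By (b), $e_c\le\varrho e_h$ and $e_h\le\varrho e_c$ for some $\varrho<1$, a contradiction. Proposition 5.1 is proved. ∎

## 6. Transversality

Fix $K$ and $h$ as in Proposition 5.1. In Sections 6.1 and 6.2, extremals are those of $d_{h,\theta}$, $\theta\in\Theta_0$, with $|\Psi|\le R$. A map on an open subset of $\mathbb R^j\times\Theta$ is called *smooth* if its directional derivatives of all orders exist and are continuous.

### 6.1. Two lemmas

**Lemma 6.1.** *Let $\mathcal F(\mathbf z,\theta)\in\mathbb R^{j'}$ be smooth, with surjective derivative at some point. This point has a neighbourhood $Z\times U$ such that the following set is nowhere dense:*

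$$\{\theta\in U:\ \mathcal F(\mathbf z,\theta)=0\text{ and }D_{\mathbf z}\mathcal F(\mathbf z,\theta)\text{ is not onto, for some }\mathbf z\in Z\}.$$

*Proof.* Choose a finite-dimensional $\Theta'\subset\Theta$, a compact $Z$ and a closed $U$ such that the derivative restricted to $\mathbb R^j\times\Theta'$ is onto near $Z\times U$. The set in question is closed. By Sard's theorem it meets each translate of $\Theta'$ in a null set. ∎

The singular field is undefined at an end of an $S$ arc where $b=0$. By Section 5, the arc then follows a zero curve of type II or III. We call this type, together with the side and the sign of $b$ on the arc, the *label* of the end.

**Lemma 6.2.** *Let $P=(\tau,w_\tau)$ be such an end for the parameter $\theta$, and let $t'$ be a time in the arc close to $\tau$. There is a smooth map $\Xi$, defined near $(P,\theta)$, with the following property. An $S$ arc for $\theta'$ that contains $t'$ and has an end $P'$ with the same label passes through $\Xi(P',\theta')$ at time $t'$. If $\tau$ is a knot, $0$ or $T$, the time of $P'$ is kept equal to $\tau$.*

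*Proof.* Measure time from the end. Let $Y_m=X_0+mX_1$, let $\bar w$ be its integral curve from $P$, and let $\eta=\int_0^t(u-m)$, so that $\dot\eta=-a_m/b$. Write $w=e^{\eta X_1}\tilde w$. Then $\tilde w$ follows the pull-back of $Y_m$ by $e^{\eta X_1}$, which has the form $Y_m+\eta U+O(\eta^2)$. Substitute

$$t=s^2,\qquad\eta=s^{2\lambda}\alpha,\qquad\tilde w=\bar w+s^{2\lambda+2}\rho .$$

With $K'=Y_m^2a_m(P)\approx K$, Taylor expansion gives

$$
\begin{aligned}
&\text{type II:}&&a_m=s^4\big(\tfrac12K'+\bar q\alpha+O(s)\big),&&b=s^2\big(\bar q+O(s)\big),\\
&\text{type III:}&&a_m=s^4\big(\tfrac12K'+O(s)\big),&&b=s^3\big(q_2\alpha+O(s)\big),
\end{aligned}
$$

with remainders smooth in $(s,\alpha,\rho)$. In the variable $\log t$ we obtain the smooth autonomous system

$$s'=\tfrac12s,\qquad\alpha'=A(\alpha)+O(s),\qquad\rho'=-(\lambda+1)\rho+\alpha U(P)+O(s).$$

Here $A(\alpha)=-3\alpha-K'/(2\bar q)$ for type II, and $A(\alpha)=-\frac32\alpha-K'/(2q_2\alpha)$ for type III.

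The label selects a zero $\alpha_*$ of $A$, and $A'(\alpha_*)=-3$. The corresponding equilibrium has eigenvalues $\frac12$, $-3$ and $-(\lambda+1)$. Its unstable manifold is therefore a graph over $s$. By Section 5.2, along the arc $\alpha$ stays near $\alpha_*$ and $\rho$ stays bounded as $\log t\to-\infty$. The equations then force convergence to the equilibrium, so the arc lies on the unstable manifold.

For $(P',\theta')$ near $(P,\theta)$, let $m$ be the nearby simple root of $q$ for type II, and let $m=-q_1/q_2$ for type III. Form the same system after deleting from $a_m$ and $b$ their Taylor terms in $s$ of order less than $4$ and $2\beta$, respectively. The deleted terms vanish when $P'$ is an end of the same type. The new system is smooth in all variables, and the unstable manifold of a hyperbolic equilibrium depends smoothly on parameters. Evaluating it at time $t'$ defines $\Xi$. ∎

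### 6.2. Generic regularity

**Proposition 6.3.** *For $\theta$ outside a meagre subset of $\Theta_0$, all extremals of $d_{h,\theta}$ with $|\Psi|\le R$ are regular.*

*Proof.* Take an extremal whose arcs are delimited by $0=\tau_0<\dots<\tau_N=T$. Put $\iota_i=0$ if the $i$th arc is bang, and $\iota_i=1$ otherwise. We construct a multiple shooting system $\mathcal F(\mathbf z,\theta)=0$ that has a surjective derivative, and that is overdetermined whenever a junction or an endpoint is degenerate.

*Unknowns.* These are the points $P_i=(\tau_i,w_{\tau_i})$, the vector $\Psi$, and $\mu_T$ if it is positive. We keep fixed $\tau_0$, $x_0$, $\tau_N$, and every $\tau_i$ that is a knot.

*Matching equations.* In the $i$th arc fix a time $t_i$ that is not a knot. Transport $P_{i-1}$ forward and $P_i$ backward to $t_i$ by the field (3.1), starting with $\Xi$ at an end of an $S$ arc where $b=0$. On a $B$ arc, equate the two results.

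On an $S$ or $C$ arc, the extremal lies at time $t_i$ on $\{\sigma=\kappa=0\}$ or $\{\sigma=g=0\}$. This is a manifold of codimension two, because $b\ne0$ or $g_1\ne0$. Equate the projections of the two results on its tangent space. In all cases this gives $2n-2\iota_i$ equations.

*Equations at a junction.* The basic equations are $\sigma=0$, together with $\kappa=0$ if an adjacent arc is singular and $g=0$ if an adjacent arc is constrained. At a nondegenerate junction we impose these, and there are $1+\iota_i+\iota_{i+1}$ of them. At a degenerate junction we proceed as follows.

1. If an adjacent arc is singular and $b=0$, impose $\sigma=\kappa=a=b=0$. Omit $b=0$ if $\tau_i$ is a knot.
2. Otherwise, if the junction is of a kind listed in the table of Section 3.1, add to the basic equations one of $\kappa=0$, $g=0$, $a_\pm=0$, $a_\Gamma=0$ that expresses its degeneracy.
3. At an $SS$ junction with $b\neq0$, either $g$ reaches its maximum $0$ or $u$ reaches its extremum $\pm1$. Impose $\sigma=\kappa=0$, together with $g=a_\Gamma=0$ or $a_\pm=(X_0\pm X_1)a_\pm=0$, respectively.
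4. At a $CC$ junction, $\kappa$ reaches the extremum $0$. Impose $\sigma=g=\kappa=a_\Gamma=0$.

So at a degenerate junction or a knot, the number of equations, increased by one if $\tau_i$ is fixed, exceeds $1+\iota_i+\iota_{i+1}$.

*Equations at the endpoints.* At time $0$, impose $\sigma=0$ if it holds, and also $\kappa=0$ if the first arc is singular. This gives at least $\iota_1$ equations.

At time $T$, impose $\Phi=0$ and the terminal condition in (2.2). Add each of $\sigma=0$ and $g=0$ that holds. Add $\kappa=0$ if it holds and the last arc is not bang. The number of added equations is at least $\iota_N+\mathbf 1_{\mu_T>0}$. Equality at both endpoints occurs exactly when they are nondegenerate.

*Counting.* The minimal numbers above add up to

$$2nN+(N-1)+n+n_\Phi+\mathbf 1_{\mu_T>0},$$

which is the number of unknowns when no junction is a knot. So the system is square if all junctions and endpoints are nondegenerate and no junction is a knot. Otherwise it is overdetermined.

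*Surjectivity.* An equation $b=0$ can be varied by moving $P_i$, because $(X_0b,X_1b)=(q_1,q_2)\ne0$ for types II and III. The numbers $\chi,\dot\chi,\ddot\chi,\dddot\chi,\gamma$ at $\tau_i$ enter additively in

$$\sigma,\qquad\kappa,\qquad a_v,\qquad(X_0\pm X_1)a_\pm,\qquad g,$$

respectively, and they do not enter $b$. At most one equation $a_v=0$ occurs at each point. The terminal equations are varied by $\xi$ and $\zeta$. So all junction and endpoint equations can be varied independently.

It remains to vary each matching equation without affecting any other equation. Given a tangent vector at $w_{t_i}$, take a family of solutions $(w^\epsilon,u^\epsilon,\nu^\epsilon)$ of the same type near $t_i$ whose derivative in $\epsilon$ is this vector. On a short interval before $t_i$ that contains no knot, interpolate by a cutoff function from $(w,u,\nu)$ to $(w^\epsilon,u^\epsilon,\nu^\epsilon)$.

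Absorb the defects in the state and costate equations into $e$ and $\ell$. On $S$ and $C$ arcs, absorb the defect in $\sigma=0$ into $\chi$. On $C$ arcs, absorb the defect in $g=0$ into $\gamma$. The interpolated curve then follows the field (3.1) of the perturbed data. The derivative of the defects at $\epsilon=0$ is an element of $\Theta$, supported in the short interval, that varies the $i$th matching equation by the given vector. Hence $D\mathcal F$ is onto.

*Conclusion.* There are countably many choices of arcs, labels, knots and imposed equations. For one choice, consider the set of pairs $(\mathbf z,\theta)$ that come from extremals. The map $\mathcal F$ built at one such pair vanishes at all nearby ones. By second countability, countably many neighbourhoods given by Lemma 6.1 cover this set.

Thus, for $\theta$ outside a meagre set, every extremal is a zero of one of these maps with $D_{\mathbf z}\mathcal F$ onto. The system is then not overdetermined. So the junctions and endpoints are nondegenerate, and $D_{\mathbf z}\mathcal F$ is invertible.

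Finally, a vector in the kernel of $D\mathcal S$ induces variations of the $P_i$ through the flows (3.1). These satisfy the linearized matching equations. They also satisfy the linearized equations at the $P_i$, by the conservation laws noted in Section 3.1. The vector is therefore zero. ∎

### 6.3. Proofs of the main results

*Proof of Theorem 4.1(ii).* Fix $K$ by Proposition 5.1, and take $h$ so that $\chi^h$ is small in $C^r$. By Proposition 6.3 and Baire's theorem, there is an arbitrarily small $\theta$ for which all extremals of $d_{h,\theta}$ with $|\Psi|\le R$ are regular. By Lemma 2.2 and Proposition 3.2, this property is $C^2$-open among $C^3$ data. Mollifications of $\chi^h$ converge to it in $C^r$, so we may replace $\chi^h$ by a smooth function. ∎

*Proof of Corollary 4.2.* Let $d\in\mathcal D_0$. On a $C^2$-neighbourhood of $d$ there are no abnormal extremals, and all extremals satisfy a common bound $|\Psi|\le R$. Otherwise, dividing the cost and the multipliers by $|\Psi|$ and applying Lemma 2.2 would give an abnormal extremal of $d$. By Theorem 4.1, the data in $\mathcal D_0$ with finitely many extremals, all regular, form a $C^2$-open and $C^r$-dense set. For such data the multipliers of a given control are unique, since they form a finite convex set.

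Let $d$ belong to this set. If $d$ is infeasible, so are nearby data. Otherwise solutions exist by weak compactness, and there are finitely many of them, $u^1,\dots,u^M$. Choose a smooth $\chi$ for which the numbers $\int\chi u^i$ are distinct, the first being the smallest. Add $\epsilon\chi$ to $L_1$, with $\epsilon>0$. Any solution $u^\epsilon$ of the new problem satisfies $\int\chi u^\epsilon\le\int\chi u^1$, so it tends weakly to $u^1$ as $\epsilon\to0$. By Proposition 3.2 it is unique for small $\epsilon$.

Uniqueness is also open. If $d$ has a unique solution and $d^j\to d$, Proposition 3.2 gives feasible trajectories of $d^j$ whose costs tend to the optimal cost of $d$. So the solutions of $d^j$ converge to that of $d$, and the same proposition shows that they are eventually unique. ∎

## 7. Application to Fuller's problem

We prove Theorem 4.1(iii) with the problem

$$\min\ \tfrac12\int_0^Tx_1^2\,dt,\qquad\dot x_1=x_2,\quad\dot x_2=u\in[-1,1],\quad x^0=0,$$

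with free final state, $g\equiv-1$ and $\mathcal B$ large. For the data $d_\theta$ we have $b\equiv0$, $\sigma=p_2+\chi$, and

$$\sigma^{(4)}=u+e_2+\dot e_1+\ddot\ell_1-\dddot\ell_2+\chi^{(4)}.$$

If $\theta$ is small in $C^4$, every extremal therefore satisfies

$$|\sigma^{(4)}|\le2,\qquad\sigma\sigma^{(4)}\le-\tfrac12|\sigma|.\tag{7.1}$$

For $\theta=0$, convexity shows that the only extremal is zero. By Lemma 2.2, $\sigma$ is uniformly small for small $\theta$.

Let $I_j$ be the interval with centre $T/2$ and radius $\frac T4(1+2^{-j})$, and let $A_j=\int_{I_j}|\sigma|$. Take a cutoff function $\varphi$ supported in $I_j$ and equal to $1$ on $I_{j+1}$, with $|\varphi^{(i)}|\lesssim2^{ij}$. Integration by parts and Young's inequality give

$$\int\varphi^4\sigma\sigma^{(4)}\ge-c\,16^j\int_{I_j}\sigma^2 .$$

Interpolation between $A_j$ and the bound on $\sigma^{(4)}$ gives $\max_{I_j}|\sigma|\le cA_j^{4/5}$ when $A_j\le1$. Together with (7.1), these yield

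$$A_{j+1}\le c\,16^jA_j^{9/5},$$

where $c$ depends only on $T$. If $A_0$ is small, then $A_j\to0$.

Hence $\sigma$ vanishes on $[T/4,3T/4]$ along every extremal of $d_\theta$, and in particular along the optimal one. Since $b\equiv0$ and the state constraint is inactive, this interval meets no arc in the sense of Section 2.2. So the extremal is not regular. ∎

The failure is due to chattering. By (7.1), $\sigma$ cannot have a strict constant sign on an interval adjacent to a zero of order four. Unless $\sigma\equiv0$, the control therefore switches infinitely often.

## 8. Conclusion

Under (H1) and (H2), and for normal extremals with a prescribed bound on the terminal multiplier, the structure that shooting methods presuppose is generic. Finitely many arcs, discontinuous junctions, the strengthened generalized Legendre–Clebsch condition and an invertible Jacobian all hold on a set of data that is $C^2$-open and $C^r$-dense for every $r<4$. The exponent $4$ is exact for the perturbations $d_\theta$.

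We have not decided whether density holds for $r\ge4$ when arbitrary nonlinear perturbations are allowed, or whether it holds within the autonomous class. Abnormal extremals are not covered either. An extension to all first order state constraints would have to include the tangential junctions of Remark 4.3.
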